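# An adaptive majorant sampling method with polylogarithmic sample size for randomly perturbed nonconvex–nonconcave minimax problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a smooth nonconvex–nonconcave minimax problem with $n$ outer and $m$ inner variables, approximating the inner maximum to accuracy $\delta$ takes about $\delta^{-m/2}$ samples in the worst case. We show that an arbitrarily small random perturbation of the inner payoff removes this barrier. Fix $m$ and the size of the perturbation. With high probability, and simultaneously at all outer points, an adaptively sampled majorant model reaches accuracy $\delta$ with $n\,\mathrm{polylog}(1/\delta)$ samples. No concavity or Polyak–Łojasiewicz condition is assumed. It follows that $\widetilde O(\min\{n\epsilon^{-2},\epsilon^{-6}\})$ first-order queries find an $\epsilon$-nearly stationary point of the value function, so neither dimension enters the exponent of $\epsilon$. If the outer Hessian is Lipschitz and the outer variable is also tilted at random, then $\mathrm{poly}(n,\log(1/\epsilon))$ queries locate a strict local minimizer of the value function within distance $\epsilon$. Lower bounds show that linear perturbations of both players still require $\Omega(\epsilon^{-m/2})$ queries, and that the uniform sample bound has the optimal dependence on $n$ and fails for smoother noise.

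## 1. Introduction

This paper concerns the minimax problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}F(x,y),$$
in which $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^m$ are nonempty compact convex sets. The payoff $F$ is smooth, with no convexity in $x$ and no concavity in $y$. In robust design and adversarial learning the inner player moves second, so the problem to be solved is
$$\min_{x\in\mathcal X}V(x),\qquad V(x):=\max_{y\in\mathcal Y}F(x,y).\tag{P}$$

Given an oracle for the inner maximum, $O(\epsilon^{-4})$ calls produce a nearly stationary point of $V$ (Davis and Drusvyatskiy 2019, Jin et al. 2020). The oracle can be avoided when $\mathcal Y$ is small relative to $\epsilon$ (Ostrovskii et al. 2021). Other work lets the inner player respond only locally. There the guarantees for local minimax points are local or asymptotic (Hu and Simchi-Levi 2026, Chen et al. 2026), and even game-stationary points can require exponentially many queries (Bernasconi et al. 2026).

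Luo et al. (2026) attack (P) by sampling. They replace $F$ by the majorant
$$q(x,y):=F(x,y)+\max_{y'\in\mathcal Y}\Big\{\langle\nabla_yF(x,y),y'-y\rangle-\tfrac{\widehat L}{2}\|y'-y\|^2\Big\}$$
and solve
$$\min_{x\in\mathcal X}\Big\{V_N(x):=\max_{y\in Y_N}q(x,y)\Big\}\tag{$\mathrm P_N$}$$
for a set $Y_N$ of $N$ samples. If $Y_N$ covers $\mathcal Y$ with radius $\beta$, they prove $0\le V-V_N\le\widehat L\beta^2$. Accuracy $\delta$ therefore costs about $\delta^{-m/2}$ samples, which is optimal in the worst case (Nemirovski and Yudin 1983). They also bound the distance from stationary points of $V_N$ to those of $V$. That bound needs a Polyak–Łojasiewicz (PL) condition and involves an unspecified modulus.

This leaves a question in the spirit of smoothed analysis (Spielman and Teng 2004):

> *Is the cost $\delta^{-m/2}$ typical of nonconvex–nonconcave problems, or is it confined to exceptional instances?*

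For the maximization of a single random function, fast rates are known. Grill et al. (2018) maximize a Brownian path with $O(\log^2(1/\delta))$ samples, and de Freitas et al. (2012) obtain a nearly exponential rate for Gaussian processes with a nondegenerate maximum. Minimax problems are harder, because the outer player reacts to the noise.

**Example 1 (Cancellation).** Let $\mathcal X$ and $\mathcal Y$ be balls centered at the origin, and let $F(x,y)=\langle x,y\rangle+\langle a,y\rangle$, where $a$ is a small random vector with a density. For each fixed $x$, the inner maximizer is almost surely unique. Yet the solution of (P) is $x=-a$, where every $y\in\mathcal Y$ is a maximizer.

A useful bound must therefore hold at points $x$ that depend on the noise. We study payoffs
$$F(x,y)=f(x,y)+\xi(y)+\langle v,x\rangle .$$
Here $f$ is an arbitrary fixed function and $\xi$ is a small random field. The vector $v$ is independent of $\xi$, and it may be zero except in Theorem 3. A query at $(x,y)\in\mathcal X\times\mathcal Y$ returns $F(x,y)$ and $\nabla F(x,y)$. The three summands are not observed separately.

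**Assumption 1.** The sets $\mathcal X$ and $\mathcal Y$ have diameter at most $1$. The function $f$ is continuously differentiable near $\mathcal X\times\mathcal Y$. On that set, $\|\nabla f\|\le1$ and $\nabla f$ is $1$-Lipschitz.

Rescaling brings any problem with a Lipschitz gradient to this form.

### 1.1. Contributions

We prove that the worst-case rate is exceptional. With high probability over a perturbation of size $\sigma$, the following statements hold.

1. At every outer point, $n\sigma^{-m}\log^{O(m)}(1/\delta)$ adaptive samples give a majorant model of accuracy $\delta$ (Theorem 1).
2. An $\epsilon$-nearly stationary point of (P) costs $\widetilde O(\min\{n\epsilon^{-2},\epsilon^{-6}\})$ queries (Theorem 2). The same method with a fixed cover of $\mathcal Y$ costs $O(\epsilon^{-m-2})$.
3. With a random tilt $v$ and a Lipschitz outer Hessian, a strict local minimizer of $V$ is located within distance $\epsilon$ using $(n\log(1/\epsilon)/\sigma)^{O(m)}$ queries (Theorem 3).

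Theorem 4 shows that neither perturbation can be dropped from the third statement.

The main new ingredient is an exponential tail bound on the number of approximately stationary inner points. The closest structural result that we know is that of Jongen and Zwier (1985): generic smooth semi-infinite programs have finitely many nondegenerate active indices at their local minimizers. That result is qualitative. Ours is quantitative and holds at every $x$. Its proof adapts the moment method for local times of Berman (1973) and Pitt (1978).

All guarantees concern the perturbed problem. Their constants are exponential in $m$, which Theorem 4 shows to be unavoidable.

### 1.2. Notations and definitions

We write $\mathcal B(z,r)$ for a closed Euclidean ball and $D(z,r):=\mathcal X\cap\mathcal B(z,r)$. The symbols $\Pi$, $\mathcal N_{\mathcal X}$ and $\partial$ denote projection, the normal cone and the Clarke subdifferential. Constants $C,c>0$ are absolute unless stated otherwise. The notation $\widetilde O$ hides a factor $\log^{O(m)}(1/\epsilon)$ and factors depending on $m$, $\sigma$ and the failure probability. All arbitrary choices in the algorithms follow fixed Borel rules.

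**Definition 1.** A point $x\in\mathcal X$ is *$\epsilon$-nearly stationary* if some $x'\in D(x,\epsilon)$ satisfies $\operatorname{dist}(0,\partial V(x')+\mathcal N_{\mathcal X}(x'))\le\epsilon$.

### 1.3. Organization

Section 2 gives the sampling rule and bounds its sample size. Section 3 builds two methods for (P) on it. Section 4 contains the lower bounds, and Section 5 concludes. The proofs are in the appendices.

## 2. Relationships between problems (P) and ($\mathrm P_N$), and sample-size bounds

### 2.1. Preliminaries

We require the gradient of the noise to remain somewhat unpredictable after it has been observed elsewhere. This is a form of local nondeterminism.

**Assumption 2.** The random function $\xi$ is continuously differentiable near $\mathcal Y$, and there is $\sigma\in(0,1]$ with the following property. Let $l\ge1$ be an integer, and let $y,y_1,\dots,y_k\in\mathcal Y$ satisfy $\|y-y_i\|\ge2^{-l}$ for all $i$. Then, given $\nabla\xi(y_1),\dots,\nabla\xi(y_k)$, the vector $\nabla\xi(y)$ has a conditional density bounded by $(l^22^l/\sigma)^m$.

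Let $\Omega$ be the event that $\nabla\xi$ is $1$-Lipschitz on $\mathcal Y$, and put $p_0:=1-\mathbb P(\Omega)$.

**Remark 1.** For small $a>0$, both fields below satisfy Assumption 2 with $\sigma=c_ma$; see Appendix A.1.

(i) Let $\psi\in C_c^\infty((-1,1)^m)$ equal $1$ near $[-\frac12,\frac12]^m$. Let the $U_{i,k}$ be independent and uniform on $[-1,1]^m$, and set
$$\xi(y)=a\sum_{i\ge1}i^{-2}4^{-i}\sum_{k\in\mathbb Z^m}\psi(2^iy-k)\,\langle U_{i,k},2^iy-k\rangle .$$
Then $\|\xi\|_{C^2}\le C_ma$ surely, so $p_0=0$.

(ii) Let $\xi$ be the centered stationary Gaussian field with spectral density
$$S(\omega)=a^2(1+\|\omega\|)^{-m-4}\log^{-4}(e+\|\omega\|).$$
Its paths are $C^2$, and $p_0\to0$ as $a\to0$.

On $\Omega$, the map $\nabla_yF(x,\cdot)$ is $2$-Lipschitz, and we take $\widehat L=2$. The maximizer in the definition of $q$ and the length of the corresponding step are
$$y^+(x,y)=\Pi_{\mathcal Y}\big(y+\tfrac12\nabla_yF(x,y)\big),\qquad R(x,y):=\|y^+(x,y)-y\|.$$
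Taylor's inequality gives the estimate underlying the bound of Luo et al. (2026):
$$F(x,y')-2\|y'-y\|^2\le q(x,y)\le F(x,y^+(x,y))\qquad\text{for all }y,y'\in\mathcal Y.\tag{1}$$
The residual $R(x,\cdot)$ vanishes at the maximizers of $F(x,\cdot)$ and does not depend on $v$. Since projections are nonexpansive, on $\Omega$ we have
$$|R(x,y)-R(x',y')|\le\tfrac12\|x-x'\|+3\|y-y'\|.\tag{2}$$

For $j\ge0$, put $b_j=2^{-j}$. Fix a maximal set $G_j\subset\mathcal Y$ whose points are more than $b_j$ apart. It covers $\mathcal Y$ with radius $b_j$, and $|G_0|=1$. By comparing volumes, a ball of radius $tb_j$ contains at most $(2t+1)^m$ points of $G_j$. In particular, $|G_j|\le(3\cdot2^j)^m$.

### 2.2. Accuracy and sample size of the adaptive approximation

The sampling rule refines only where the majorant step is short. It is deterministic and does not use $\sigma$.

**Algorithm 1 (Adaptive majorant sampling).** The input is a center $z\in\mathcal X$ and a radius $\beta=2^{-J}$ with $J\ge1$.

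1. Set $S_0=G_0$.
2. For $j=1,\dots,J$, query $(z,y)$ at each $y\in G_j$ with $\operatorname{dist}(y,S_{j-1})\le3b_j$. Let $S_j$ consist of those queried points with $R(z,y)\le4b_j$.
3. Return $Y_N=S_J$.

**Lemma 1.** *Under Assumption 1 and on $\Omega$, for each $x\in D(z,\beta)$, every maximizer of $F(x,\cdot)$ lies within distance $\beta$ of $Y_N$.*

The cost is governed by the counts $A_j(z):=|\{y\in G_j:R(z,y)\le5b_j\}|$. In the worst case they are of order $2^{jm}$. After perturbation they are polynomial in $j$, with exponential tails.

**Lemma 2.** *Suppose that Assumptions 1 and 2 hold. Fix $z\in\mathcal X$ and $j\ge1$, and let $K_j:=1+j(176j^2/\sigma)^m$. For every $t>0$,*
$$\mathbb P\big(\Omega\cap\{A_j(z)\ge2K_jt\}\big)\le2|G_j|e^{-t}.$$

An exponential tail survives a union bound over a net of $\mathcal X$. This overcomes the cancellation in Example 1.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Let $\beta=2^{-J}$ and $p\in(0,1)$.*

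*(a) On $\Omega$, for every center $z$, the output of Algorithm 1 satisfies*
$$0\le V(x)-V_N(x)\le2\beta^2\qquad\text{for all }x\in D(z,\beta).$$

*(b) With probability at least $1-p_0-p$, the event $\Omega$ occurs and, simultaneously for all $z\in\mathcal X$, both $N$ and the number of queries are at most*
$$(CJ^2/\sigma)^m\,J^3\,\big(n+\log(1/p)\big).$$

*(c) Let $Z\subset\mathcal X$ be a fixed finite set. With probability at least $1-p_0-p$, the event $\Omega$ occurs and, for all $z$ with $\operatorname{dist}(z,Z)\le\beta$, the same two quantities are at most*
$$(CJ^2/\sigma)^m\,J^2\,\big(J+\log(|Z|/p)\big).$$

The three results are proved in Appendices A.2 and A.3.

**Remark 2.** In terms of the sample budget, the error decays like $\exp(-c(N/n)^{1/(2m+3)})$, with $c=c(m,\sigma,p)$. A fixed cover guarantees $N^{-2/m}$. By (1), the point $y^+(z,y)$ of the best sample $y$ is a $2\beta^2$-approximate inner maximizer. Hence any method that assumes an approximate maximization oracle can be run with $\widetilde O(n)$ queries per call, however it chooses its iterates.

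## 3. An adaptive majorant trust-region method

### 3.1. Algorithm framework

**A convex model.** Run Algorithm 1 at $(z,\beta)$. With no further queries, define
$$M^1_{z,\beta}(x):=\max_{y\in Y_N}\big\{q(z,y)+\langle\nabla_xF(z,y),x-z\rangle\big\}.$$
We use it in a standard composite trust-region loop; compare Cartis et al. (2011).

**Algorithm 2 (Nearly stationary points).** The input is $z\in\mathcal X$ and $\epsilon\in(0,1)$. Choose $\beta=2^{-J}\in(\epsilon/64,\epsilon/32]$.

1. Build $M=M^1_{z,\beta}$.
2. Starting at $z$, take $4\beta^{-2}$ projected subgradient steps for $M$ on $D(z,\beta)$. Use step size $\beta^2/4$ and the gradient of one active piece per step. Let $z'$ be the average of the points at which subgradients were taken.
3. If $M(z')\le M(z)-11\beta^2$, set $z=z'$ and go to step 1. Otherwise return $z$.

**A quadratic model.** Local minimality requires curvature in $x$.

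**Assumption 3.** The Hessian $\nabla^2_{xx}f$ exists on $\mathcal X\times\mathcal Y$ and is $1$-Lipschitz in $x$.

Fix $\theta\in(0,1]$. For each $y\in Y_N$, choose a $\theta\beta$-net of $\mathcal Y\cap\mathcal B(y,\beta)$ with at most $(3/\theta)^m$ points. Let $W$ be the union of these nets.

Choose $d_1,\dots,d_k\in D(z,\beta)-z$ forming a maximum-volume basis of the span of that set. This is a barycentric spanner (Awerbuch and Kleinberg 2008): by Cramer's rule, each $d\in D(z,\beta)-z$ equals $\sum_i\alpha_id_i$ with $|\alpha_i|\le1$. For $\bar y\in W$, put
$$H_{\bar y}d:=\sum_i\alpha_i\big(\nabla_xF(z+d_i,\bar y)-\nabla_xF(z,\bar y)\big),$$
$$c(\bar y):=F(z,\bar y)+\max_{y\in\mathcal Y\cap\mathcal B(\bar y,\theta\beta)}\langle\nabla_yF(z,\bar y),y-\bar y\rangle .$$
The model is
$$M^2_{z,\beta}(z+d):=\max_{\bar y\in W}\big\{c(\bar y)+\langle\nabla_xF(z,\bar y),d\rangle+\tfrac12\langle H_{\bar y}d,d\rangle\big\}.$$
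It takes at most $(n+1)(3/\theta)^mN$ queries beyond those of Algorithm 1.

The next method descends under an artificial linear term that drifts to zero, and then shrinks the trust region. Local search under vanishing noise goes back to the noising heuristic of Charon and Hudry (1993). Given $p\in(0,\frac12]$, set
$$\lambda=\frac{\sigma^2p^3}{784n^3},\qquad\kappa=\frac{p\lambda}{48n^2},\qquad\theta=\frac{\kappa}{96}.\tag{3}$$
Let $r$ be the largest power of $2$ not exceeding $\theta/n$. Put $s=\lambda r$ and $T=\lceil48n/(p\lambda r^2)\rceil$.

**Algorithm 3 (Local minimizers).** The input is $z_0\in\mathcal X$ and $\epsilon\in(0,\frac12]$.

1. Draw $\tau$ uniformly from $\{1,\dots,T\}$. Independently draw $\Delta_1,\dots,\Delta_T\in\mathbb R^n$ with i.i.d. coordinates of density $e^{-|t|/s}/(2s)$. Put $w_t=\Delta_1+\dots+\Delta_t$.
2. For $t=1,\dots,\tau$, let $z_t$ minimize $M^2_{z_{t-1},r}(x)+\langle w_t-w_\tau,x\rangle$ over $D(z_{t-1},r)$.
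3. Set $z=z_\tau$ and $\beta=r/4$. While $\beta>\epsilon$, replace $z$ by a minimizer of $M^2_{z,\beta}$ over $D(z,\beta)$, and then divide $\beta$ by $4$.
4. Return $z$.

### 3.2. Convergence analysis

**Lemma 3.** *Under Assumption 1 and on $\Omega$, the following hold on $D(z,\beta)$.*

*(a) $|M^1_{z,\beta}-V|\le5\beta^2$.*

*(b) If Assumption 3 holds and $n\beta\le\theta$, then $|M^2_{z,\beta}-V|\le3\theta\beta^2$. Moreover, $M^2_{z,\beta}-\langle v,\cdot\rangle$ does not depend on $v$.*

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, and that $v$ is fixed with $\|v\|\le1$. With probability at least $1-p_0-p$, Algorithm 2 returns an $\epsilon$-nearly stationary point of (P) after at most*
$$(CJ^2/\sigma)^m\,J^3\,\epsilon^{-2}\big(\min\{n,\epsilon^{-4}\}+\log(1/p)\big)$$
*queries, where $J\le\log_2(64/\epsilon)$.*

Both results are proved in Appendix B.1. The bound that is free of $n$ holds because the iterates carry only $\widetilde O(\epsilon^{-4})$ bits of information about $\xi$. This is the description-length argument of adaptive data analysis (Dwork et al. 2015).

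For Algorithm 3 we need one more lemma. Its part (b) is a quantitative form of the classical fact that generic linear tilts produce quadratic growth (Spingarn and Rockafellar 1979).

**Lemma 4.** *Let $D\subset\mathcal B(0,r)$ be compact with $0\in D$, and let $\phi:D\to\mathbb R$ be continuous. Let $\Delta$ be distributed as $\Delta_1$, and define*
$$h(w):=\max_{d\in D}\{\phi(0)-\phi(d)-\langle w,d\rangle\}.$$
*Almost surely, $\phi+\langle\Delta,\cdot\rangle$ has a unique minimizer $d^*$ on $D$. Moreover:*

*(a) $\mathbb E\|d^*\|\le(n/s)\,\mathbb E h(\Delta)$.*

*(b) With probability at least $1-12n^2\kappa r/s$,*
$$\phi(d)+\langle\Delta,d\rangle\ge\phi(d^*)+\langle\Delta,d^*\rangle+\kappa\|d-d^*\|^2\qquad\text{for all }d\in D.$$

**Theorem 3.** *Suppose that Assumptions 1–3 hold and that $v\sim N(0,\sigma^2I/n)$. With probability at least $1-p_0-p$, Algorithm 3 makes at most*
$$\Big(\frac{n\log(2/\epsilon)}{\sigma p}\Big)^{Cm}$$
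*queries, and its output is within distance $\epsilon$ of a point $x^*\in\mathcal X$ satisfying*
$$V(x)\ge V(x^*)+\kappa\|x-x^*\|^2\qquad\text{for all }x\in D(x^*,r/2).\tag{4}$$

The proofs are in Appendices B.2 and B.3.

**Remark 3.** The point $x^*$ is a strict local minimizer against a globally optimal inner response, and hence an exact Clarke stationary point. Both $1/\kappa$ and $1/r$ are polynomial in $n/(\sigma p)$. So the distance guarantee involves no PL condition and no unknown modulus.

Theorem 3 bounds queries only. Its subproblems minimize a maximum of explicit quadratics, and we claim no polynomial bound on their arithmetic cost. The subproblems of Algorithm 2 are convex.

## 4. Lower bounds

We now show what each part of the perturbation model is needed for. In this section, algorithms may be randomized, make at most $Q$ queries, and must succeed with probability at least $2/3$ for every $f$ satisfying Assumptions 1 and 3.

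**Theorem 4.** *Let $\mathcal X=\mathcal B(0,\frac12)\subset\mathbb R^n$.*

*(a) Let $m=n$ and $\mathcal Y=\mathcal X$. Suppose that, with probability at least $0.9$, we have $\|v\|\le\frac1{16}$ and $\xi$ is uniformly within $\eta$ of an affine function of slope at most $\frac1{16}$. If $\gamma:=\max\{\eta,\epsilon\}\le c$, then finding an $\epsilon$-nearly stationary point requires $Q\ge(c/\gamma)^{m/2}$.*

*(b) Let $n=2$ and $v=0$. Whatever the law of $\xi$, no finite $Q$ suffices to find a point within distance $1/20$ of a Clarke stationary point.*

*(c) Let $\mathcal Y=[0,m^{-1/2}]^m$ and $v=0$. Let $\nu\ge2$ be an integer, and suppose that all partial derivatives of $\xi$ of order at most $\nu$ are bounded by $a$ on $\mathbb R^m$. There are $c,C>0$, depending only on $m$ and $\nu$, with the following property. If $\delta\le a\le c$ and $n\ge C\log(1/\delta)$, then there is a point $z(\xi)\in\mathcal X$ at which estimating $V$ within $\delta$ requires*
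$$Q\ge c\,\delta^{-m/2}\min\{1,\ n(\delta/a)^{m/\nu}\}.$$

The proof is in Appendix C.

Part (a) with $\eta=0$ shows that $\Omega(\epsilon^{-m/2})$ queries are needed without noise, and also after linear perturbations of both players. With $\eta$ of order $\sigma$, it shows that a factor $\sigma^{-\Omega(m)}$ is necessary in Theorems 2 and 3. Part (b) shows that Theorem 3 fails without the tilt.

Part (c) with $\nu=2$ gives $\Omega(n\sigma^{-m/2})$ for the field of Remark 1(i) and small $\delta$. So the dependence on $n$ in Theorem 1(b) is optimal. With $\nu=3$ it gives $\Omega(\delta^{-m/6})$, so Theorem 1(b) fails for noise with bounded third derivatives.

## 5. Conclusion

The sample size $\delta^{-m/2}$ for the inner maximum is unstable under small random perturbations. Once the majorant step is used to decide where to sample, the inner dimension leaves the exponent of the accuracy, uniformly over the outer variable.

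Three questions remain open. We do not know the best dimension-free exponent in Theorem 2. The exponent of $1/\sigma$ in Theorem 1 is determined only up to a factor of two. We also do not know whether Theorem 3 can be achieved with polynomial arithmetic cost.

## Appendix A. Proofs of the results in Section 2

### A.1. Proof of the claims in Remark 1

Fix an integer $i_0$ with $2^{i_0}\ge2\sqrt m$. Given $l$ and $y$ as in Assumption 2, put $i=l+i_0$, so that $i\le(1+i_0)l$.

(i) At most $2^m$ terms of each level are nonzero at any point. Since $\sum i^{-2}<\infty$, the $C^2$ bound follows.

Choose $k$ with $2^iy-k\in[-\frac12,\frac12]^m$. The term indexed by $(i,k)$ vanishes near every point at distance at least $2^{-l}$ from $y$. It contributes $ai^{-2}2^{-i}U_{i,k}$ to $\nabla\xi(y)$. Given all other coefficients, $\nabla\xi(y)$ therefore has density at most $(i^22^i/(2a))^m$. The conditioning gradients are functions of those other coefficients, so the claim follows.

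(ii) We have $\int\|\omega\|^4\log^2(e+\|\omega\|)S(\omega)\,d\omega<\infty$. The spectral criterion for continuity, applied to the second derivatives, gives $C^2$ paths (Adler and Taylor 2007, Section 1.4). Since $\xi$ is $a$ times a fixed field, $p_0\to0$.

For a unit vector $e$, put $\varphi(y')=\psi(2^i(y'-y))\langle e,y'-y\rangle$. For arbitrary vectors $c_j$, define the functional
$$\Lambda g=\langle e,\nabla g(y)\rangle-\sum_j\langle c_j,\nabla g(y_j)\rangle .$$
Then $\Lambda\varphi=1$. Cauchy–Schwarz in Fourier space, followed by a change of scale, gives
$$1\le C_m\operatorname{Var}(\Lambda\xi)\int\frac{|\widehat\varphi|^2}{S}\le C_m'\,a^{-2}\,4^i\,i^4\operatorname{Var}(\Lambda\xi).$$
Hence the conditional covariance of $\nabla\xi(y)$ is at least $(c_ma2^{-l}l^{-2})^2I$. This bounds the conditional Gaussian density as required. ∎

### A.2. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $y^*$ maximize $F(x,\cdot)$, and choose $y_j\in G_j$ with $\|y_j-y^*\|\le b_j$. Then $y_0\in S_0$ and $\|y_j-y_{j-1}\|\le3b_j$. Since $R(x,y^*)=0$, inequality (2) gives $R(z,y_j)\le\beta/2+3b_j\le4b_j$ for $j\le J$. By induction, $y_j\in S_j$ for all $j\le J$. ∎

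*Proof of Lemma 2.* Write $G=G_j$, $b=b_j$, $K=K_j$, $A=A_j(z)$ and $g(y)=\frac12\nabla_yF(z,y)$. For $\mathbf y=(y_1,\dots,y_k)\in G^k$, with repetitions allowed, let $E_{\mathbf y}$ be the event that
$$\|\Pi_{\mathcal Y}(y_i+g(y_i))-y_i\|\le5b\quad\text{and}\quad\|g(y_i)-g(y_{i'})\|\le\|y_i-y_{i'}\|\quad\text{for all }i,i'.$$
On $\Omega$ the map $g$ is $1$-Lipschitz. Therefore
$$\mathbb E[1_\Omega A^k]\le\mu_k:=\sum_{\mathbf y\in G^k}\mathbb P(E_{\mathbf y}).$$
We claim that
$$\mu_{k+1}\le kK\mu_k\qquad(k\ge1).\tag{5}$$

Fix $\mathbf y$ and condition on $g(y_1),\dots,g(y_k)$. These values determine $E_{\mathbf y}$, and $E_{(\mathbf y,y)}\subset E_{\mathbf y}$. It suffices to show that the conditional probabilities of $E_{(\mathbf y,y)}$, summed over $y\in G$, total at most $kK$.

The points $y\in\{y_1,\dots,y_k\}$ contribute at most $k$. Assign each remaining $y$ to a class $(i,l)$, where $y_i$ is a nearest entry of $\mathbf y$ and $2^{-l}<\|y-y_i\|\le2^{1-l}$. Distances between distinct points of $G$ lie in $(2^{-j},1]$, so $1\le l\le j$. There are thus at most $kj$ classes.

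Consider one class. By Assumption 2, the vector $y+g(y)$ has conditional density at most $(2l^22^l/\sigma)^m$. On $E_{(\mathbf y,y)}$ this vector lies in
$$U_y:=\big\{u\in\mathcal B\big(y_i+g(y_i),2^{2-l}\big):\ \|\Pi_{\mathcal Y}(u)-y\|\le5b\big\}.$$
The ball is the same for the whole class, and its volume is at most $(2^{3-l})^m$. A given $u$ belongs to at most $11^m$ of the sets $U_y$, because the corresponding points $y\in G$ all lie in $\mathcal B(\Pi_{\mathcal Y}(u),5b)$. The class therefore contributes at most
$$(2l^22^l/\sigma)^m\cdot11^m\cdot(2^{3-l})^m=(176\,l^2/\sigma)^m.$$
Summing over the classes proves (5).

Since $\mu_1\le|G|$, we obtain $\mu_k\le|G|(k-1)!K^{k-1}$. Hence
$$\mathbb E\big[1_\Omega e^{A/(2K)}\big]\le1+\sum_{k\ge1}\frac{\mu_k}{k!(2K)^k}\le1+|G|\le2|G|.$$
Markov's inequality completes the proof. ∎

### A.3. Proof of Theorem 1

Part (a) follows from Lemma 1 and (1).

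For (c), put $t=\log\big(2J|Z|(3\cdot2^J)^m/p\big)$. By Lemma 2 and a union bound, with probability at least $1-p_0-p$, the event $\Omega$ occurs and $A_j(z')\le2K_Jt$ for all $z'\in Z$ and $1\le j\le J$.

Let $\|z-z'\|\le\beta$ with $z'\in Z$. For $j\ge1$, inequality (2) shows that each $y\in S_j$ has $R(z',y)\le5b_j$. Thus $|S_j|\le2K_Jt$, and this also holds for $j=0$. Level $j$ makes at most $7^m|S_{j-1}|$ queries. The total is at most $2\cdot7^mJK_Jt$, which also bounds $N$. Since $t\le\log(|Z|/p)+CmJ$, part (c) follows.

For (b), apply (c) to a $\beta$-net $Z$ of $\mathcal X$ with $|Z|\le(3\cdot2^J)^n$. ∎

## Appendix B. Proofs of the results in Section 3

### B.1. Proofs of Lemma 3 and Theorem 2

*Proof of Lemma 3.* Write $x=z+d$ with $\|d\|\le\beta$. The map $\nabla_xF=\nabla_xf+v$ is $1$-Lipschitz.

(a) Let $y\in Y_N$ and $y^+=y^+(z,y)$, so that $\|y^+-y\|\le4\beta$. By (1),
$$V(x)\ge F(z,y^+)+\langle\nabla_xF(z,y^+),d\rangle-\tfrac12\beta^2\ge q(z,y)+\langle\nabla_xF(z,y),d\rangle-\tfrac92\beta^2 .$$
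Conversely, let $y^*$ maximize $F(x,\cdot)$. Lemma 1 gives $y\in Y_N$ with $\|y-y^*\|\le\beta$. By (1),
$$V(x)\le F(z,y^*)+\langle\nabla_xF(z,y^*),d\rangle+\tfrac12\beta^2\le q(z,y)+\langle\nabla_xF(z,y),d\rangle+\tfrac72\beta^2 .$$

(b) By Lemma 1, $V(x)$ is the maximum of $F(x,y)$ over $\bar y\in W$ and $y\in\mathcal Y\cap\mathcal B(\bar y,\theta\beta)$. For such a pair,
$$|F(x,y)-F(x,\bar y)-\langle\nabla_yF(z,\bar y),y-\bar y\rangle|\le\theta\beta^2+\theta^2\beta^2 .$$
By Assumption 3, $F(x,\bar y)$ differs from its second-order expansion at $z$ by at most $\beta^3/6$. Also $\|H_{\bar y}d-\nabla^2_{xx}f(z,\bar y)d\|\le n\beta^2/2$. The total error is at most
$$2\theta\beta^2+\beta^3/6+n\beta^3/4\le3\theta\beta^2.$$
Finally, $W$ and $H_{\bar y}$ do not depend on $v$, and $v$ enters each piece only through $\langle v,z+d\rangle$. ∎

*Proof of Theorem 2.* Work on $\Omega$.

**Correctness.** The subgradients of $M$ have norm at most $2$. With $I=4\beta^{-2}$ steps of size $\alpha=\beta^2/4$, the standard subgradient estimate gives
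$$M(z')-\min_{D(z,\beta)}M\le\frac{\beta^2}{2\alpha I}+2\alpha=\beta^2 .$$
By Lemma 3(a), an accepted step lowers $V$ by at least $\beta^2$. Since $V$ varies by at most $2$ on $\mathcal X$, at most $2\beta^{-2}$ steps are accepted.

At termination, $M\ge M(z)-12\beta^2$ on $D(z,\beta)$. Hence $V\ge V(z)-22\beta^2$ there. Let $x'$ minimize $V+\epsilon\|\cdot-z\|$ over $D(z,\beta)$. Then
$$\epsilon\|x'-z\|\le22\beta^2<\epsilon\beta,$$
so the ball constraint is inactive. Clarke's necessary condition gives $0\in\partial V(x')+\mathcal B(0,\epsilon)+\mathcal N_{\mathcal X}(x')$. Thus $z$ is $\epsilon$-nearly stationary.

**Cost.** Algorithm 1 is called at most $2\beta^{-2}+1$ times. If $n\le\epsilon^{-4}$, apply Theorem 1(b).

Otherwise, note that $\nabla_xF$ does not depend on $\xi$. So $z'$ is a deterministic function of $z$ and of the word in $G_J^I$ that lists the active samples used in step 2. Let $Z$ be the set of points obtained from the starting point by applying at most $2\beta^{-2}$ arbitrary words. This set does not depend on $\xi$, and it contains every center visited. Moreover,
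$$\log|Z|\le\log(2\beta^{-2}+1)+8\beta^{-4}\log|G_J|\le CmJ\epsilon^{-4}.$$
Theorem 1(c) gives the stated bound. ∎

### B.2. Proof of Lemma 4

The function $h$ is convex, nonnegative and $r$-Lipschitz. It is almost surely differentiable at $\Delta$. In that case every maximizer in its definition equals $-\nabla h(\Delta)$, so $d^*=-\nabla h(\Delta)$.

Fix all coordinates except the $i$th, and let $\eta(t)$ be the resulting convex function of one variable. Put $\pi(t)=e^{-|t|/s}/(2s)$.

(a) Choose $t_0\in[-\infty,\infty]$ with $\eta'\le0$ to its left and $\eta'\ge0$ to its right. Integrate by parts on each side. The boundary terms vanish at infinity, and they are nonpositive at a finite $t_0$ because $\eta\ge0$. Hence
$$\int|\eta'|\pi\le\int\eta|\pi'|=\frac1s\int\eta\pi .$$
So $\mathbb E|d_i^*|\le\mathbb Eh(\Delta)/s$. Summing over $i$ proves (a).

(b) Put $\Lambda=1/(4n\kappa)$. The measure $\eta''$ has mass at most $2r$. Call $t$ bad if $\eta''((t-u,t+u))>2\Lambda u$ for some $u>0$. By the Hardy–Littlewood maximal inequality, the bad set has length at most $6r/\Lambda$, and so has probability at most $3r/(\Lambda s)$. At every other $t$,
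$$\eta(t+u)\le\eta(t)+\eta'(t)u+\Lambda u^2\qquad\text{for all }u\in\mathbb R.$$
This holds in all $n$ coordinates except with probability $3nr/(\Lambda s)=12n^2\kappa r/s$. When it does, convexity gives, for every $w$,
$$h(\Delta+w)\le\frac1n\sum_ih(\Delta+nw_ie_i)\le h(\Delta)-\langle d^*,w\rangle+n\Lambda\|w\|^2 .$$
Combine this with $h(\Delta+w)\ge\phi(0)-\phi(d)-\langle\Delta+w,d\rangle$ to obtain
$$\phi(d)+\langle\Delta,d\rangle-\phi(d^*)-\langle\Delta,d^*\rangle\ge\langle w,d^*-d\rangle-n\Lambda\|w\|^2 .$$
The choice $w=2\kappa(d^*-d)$ proves (b). ∎

### B.3. Proof of Theorem 3

Fix a realization of $\xi$ in $\Omega$. Put $V^0=V-\langle v,\cdot\rangle$ and $M^0_z=M^2_{z,r}-\langle v,\cdot\rangle$. Neither depends on $v$, and $V^0$ is $1$-Lipschitz. With $u:=v-w_\tau$ and $w_0=0$, step 2 reads
$$z_t\in\operatorname*{argmin}_{x\in D(z_{t-1},r)}\big\{M^0_{z_{t-1}}(x)+\langle u+w_t,x\rangle\big\}.\tag{6}$$
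Use (6) to define $z_t$ for all $t\le T$.

**Step 1: change of measure.** Let $\mathbb P'$ be the law under which $u\sim N(0,\sigma^2I/n)$ is independent of $(\tau,\Delta_1,\dots,\Delta_T)$. Under the true law and given these variables, $u$ is Gaussian with the same covariance and mean $-w_\tau$.

Since $T\le49n/(p\lambda r^2)$, the choice (3) gives $s\sqrt T\le\sigma p/(4n)$. Also $\mathbb E\|w_t\|\le s\sqrt{2nT}$ for all $t\le T$. The total variation distance between the two laws is therefore at most
$$\frac{\sqrt n\,\mathbb E\|w_\tau\|}{\sigma\sqrt{2\pi}}\le\frac{ns\sqrt T}{\sigma}\le\frac p4 .$$

**Step 2: most trust regions contain a local minimizer.** Work under $\mathbb P'$, where $\Delta_t$ is independent of $(u,w_{t-1},z_{t-1})$. Apply Lemma 4, conditionally on these variables, to
$$\phi_t(d)=V^0(z_{t-1}+d)+\langle u+w_{t-1},d\rangle\qquad\text{on }D(z_{t-1},r)-z_{t-1}.$$
Write $h_t$ and $d_t^*$ for the resulting objects. Define $\mathcal E_t=V^0(z_t)+\langle u+w_t,z_t-z_0\rangle$. By (6) and Lemma 3(b),
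$$\mathcal E_t\le\mathcal E_{t-1}+\langle\Delta_t,z_{t-1}-z_0\rangle-h_t(\Delta_t)+6\theta r^2 .$$
The inner product has mean zero. Moreover,
$$\mathbb E'[\mathcal E_0-\mathcal E_T]\le1+\mathbb E'\|u\|+\mathbb E'\|w_T\|\le3 .$$
Summing over $t$ gives $\frac1T\sum_t\mathbb E'h_t(\Delta_t)\le3/T+6\theta r^2$. Under $\mathbb P'$, the index $\tau$ is uniform and independent of the process. Lemma 4(a) and Markov's inequality therefore yield
$$\mathbb P'\big(\|d_\tau^*\|>r/2\big)\le\frac{2n}{\lambda r^2}\Big(\frac3T+6\theta r^2\Big)\le\frac p8+\frac p8 .$$
The growth inequality of Lemma 4(b) fails at $t=\tau$ with probability at most $12n^2\kappa/\lambda=p/4$.

By Step 1, under the true law, both the growth inequality and $\|d_\tau^*\|\le r/2$ hold with probability at least $1-3p/4$. Assume they do, and put $x^*=z_{\tau-1}+d^*_\tau$. Since $u+w_\tau=v$,
$$V(x)\ge V(x^*)+\kappa\|x-x^*\|^2\qquad\text{on }D(z_{\tau-1},r)\supset D(x^*,r/2).\tag{7}$$
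This proves (4).

**Step 3: contraction.** Lemma 3(b) gives $V(z_\tau)\le V(x^*)+6\theta r^2$. By (7) and $\theta=\kappa/96$, we get $\|z_\tau-x^*\|\le r/4$.

Suppose that an iteration of step 3 starts with $\|z-x^*\|\le\beta\le r/4$. Then $x^*\in D(z,\beta)\subset D(x^*,r/2)$. The new point $z'$ satisfies
$$\kappa\|z'-x^*\|^2\le V(z')-V(x^*)\le6\theta\beta^2,$$
so $\|z'-x^*\|\le\beta/4$. By induction, the output is within distance $\epsilon$ of $x^*$.

**Step 4: cost.** Let $J=\lceil\log_2(1/\min\{r,\epsilon\})\rceil$. Every radius used is at least $2^{-J}$, so each call of Algorithm 1 is an initial segment of a call with radius $2^{-J}$. Apply Theorem 1(b) with failure probability $p/4$. At most $T+J$ models are built, so the number of queries is at most
$$(T+J)(n+2)(3/\theta)^m(CJ^2/\sigma)^mJ^3\big(n+\log(4/p)\big).$$
The quantities $T$, $1/\theta$ and $1/r$ are bounded by fixed polynomials in $n/(\sigma p)$. This gives the stated bound. The total failure probability is at most $p_0+3p/4+p/4$. ∎

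## Appendix C. Proof of Theorem 4

Parts (a) and (c) use the classical hidden-bump argument. A *bump of height $H$* centered at $y_i$ is
$$h_i(y)=H\big(1-\|y-y_i\|^2/\rho^2\big)_+^3,\qquad\rho=\sqrt{12H}.$$
Its Hessian has norm at most $\frac12$.

Suppose that $h_1,\dots,h_K$ have disjoint supports. Suppose also that, with probability at least $0.9$ over the perturbation, no answer is correct for both $f_0$ and $f_0+h_i$. Then
$$Q\ge K/5.\tag{8}$$
Indeed, in the run on $f_0$, some support $i$ is queried with probability at most $Q/K$. The runs on $f_0$ and $f_0+h_i$ coincide unless it is queried. So the two success probabilities sum to at most $1+0.1+Q/K$. This sum must be at least $4/3$.

**(a)** Let $f_0=\frac12\langle x,y\rangle$ and $H=12\gamma$. The shell $\{\frac14\le\|y\|\le\frac12\}$ contains a ball of radius $\frac18$. Place $K\ge(c/\gamma)^{m/2}$ disjoint bumps in that ball. All the functions $f_0$ and $f_0+h_i$ satisfy Assumptions 1 and 3.

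On the event in the statement, write $\xi(y)=a_0+\langle a,y\rangle+e(y)$ with $|e|\le\gamma$ and $\|a\|\le\frac1{16}$. Put $x^\circ=-2a$.

For $f_0$, the value function is convex and satisfies
$$V(x)-V(x^\circ)\ge\tfrac3{16}\|x-x^\circ\|-2\gamma .$$
A point $x'$ with stationarity residual at most $\epsilon\le\frac1{16}$ has $V(x')-V(x^\circ)\le\frac1{16}\|x'-x^\circ\|$. Hence $\|x'-x^\circ\|\le16\gamma$. Every $\epsilon$-nearly stationary point is thus within $17\gamma$ of $x^\circ$.

For $f_0+h_i$, let $\|x'-x^\circ\|\le18\gamma$. For small $\gamma$, this point is interior to $\mathcal X$. The function $F(x',\cdot)-h_i$ varies by at most $11\gamma$ on $\mathcal Y$, so all inner maximizers lie in $\mathcal B(y_i,\rho)$. Danskin's theorem gives
$$\partial V(x')\subset v+\tfrac12\mathcal B(y_i,\rho),$$
and every element of this set has norm at least $\frac1{16}>\epsilon$. So no point is $\epsilon$-nearly stationary for both instances, and (8) applies.

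**(b)** We take $f$ independent of $y$, so that $\xi$ only adds a constant to $V$. Let $a_0=0$, and let $a_1,\dots,a_{Q+1}$ be independent and uniform on $\mathcal B(0,\frac14)$. For small $\eta>0$, let $\mathcal T_k$ be the closed $\eta$-neighborhood of the segment $[a_{k-1},a_k]$.

Choose a smooth cutoff $\chi_k$ that is supported in $\mathcal T_k$ and equals $1$ on the segment, with derivative bounds depending only on $\eta$. Let $\Psi_k$ be the time-one flow of the vector field $\chi_k\cdot(a_{k-1}-a_k)$. It is a diffeomorphism, it is the identity outside $\mathcal T_k$, and it maps $a_k$ to $a_{k-1}$.

Put $g_0=\|\cdot\|^2$ and $g_k=g_{k-1}\circ\Psi_k$. The only critical point of $g_k$ is $a_k$. Near the boundary of $\mathcal X$ we have $g_k=g_0$, so there are no stationary points on the boundary. Take $f=c_0g_{Q+1}$, with $c_0=c_0(Q,\eta)>0$ small enough for Assumptions 1 and 3.

Consider a fictitious run in which the $t$th query is answered using $c_0g_t$. Its outer component $x_t$ is independent of $(a_k)_{k\ge t}$. Fix $k>t$. If $x_t\in\mathcal T_k$, then either $\|a_{k-1}-x_t\|\le\sqrt\eta$, or $a_k$ lies in a sector of angle $O(\sqrt\eta)$ with apex $a_{k-1}$. This has probability $O(\sqrt\eta)$.

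If $x_t\notin\mathcal T_k$ for all $k>t$, then $g_{Q+1}=g_t$ near $x_t$. So the fictitious and true runs agree except with probability $O(Q^2\sqrt\eta)$. The fictitious output is independent of $a_{Q+1}$, and is within $1/20$ of it with probability at most $1/25$. For small $\eta$, some realization of $f$ therefore has success probability below $1/10$.

**(c)** Constants now depend on $m$ and $\nu$. Let $\mathcal Q\subset\mathcal Y$ be a cube of side
$$\ell=\min\{m^{-1/2},\,c_1n^{1/m}(\delta/a)^{1/\nu}\},$$
where $c_1\le m^{-1/2}$ is small.

The unit ball of $C^\nu([0,1]^m)$ has a uniform $t$-net of size at most $\exp(Ct^{-m/\nu})$ (Kolmogorov and Tikhomirov 1959). Apply this to the rescaled Taylor remainder of $\xi$ on $\mathcal Q$, and discretize the coefficients of the Taylor polynomial of degree $\nu-1$. The admissible fields then have a uniform $\delta$-net $\{\xi_k\}$ on $\mathcal Q$, consisting of admissible fields, whose size has logarithm at most
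$$C\ell^m(a/\delta)^{m/\nu}+C\log(1/\delta)\le n\log2 .$$

The ball $\mathcal B(0,\frac38)$ contains $2^n$ points $z_k$ at mutual distance at least $\frac3{16}$. Fix a smooth function $\chi$ that equals $1$ near $0$ and vanishes beyond $\frac1{12}$. Define
$$f_0(x,y)=-\sum_k\chi(\|x-z_k\|)\big(\xi_k(y)+C_1a\operatorname{dist}^2(y,\mathcal Q)\big).$$
For small $a$, this function satisfies Assumptions 1 and 3 with the derivative bounds halved.

Let $z(\xi)=z_k$, where $k$ is chosen so that $e:=\xi-\xi_k$ satisfies $|e|\le\delta$ on $\mathcal Q$. We have $\|\nabla^2e\|\le Ca$ and $\ell\ge c_1\sqrt{\delta/a}$. Finite differences with step $\frac12c_1\sqrt{\delta/a}$ therefore give $\|\nabla e\|\le C\sqrt{a\delta}$ on $\mathcal Q$. At distance $t$ from $\mathcal Q$,
$$e\le\delta+C\sqrt{a\delta}\,t+Cat^2\le C_1\delta+C_1at^2,$$
provided $C_1$ is large enough. Thus $V(z(\xi))\le C_1\delta$ for $f_0$.

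Adding a bump of height $(C_1+4)\delta$ inside $\mathcal Q$ raises this value to at least $(C_1+3)\delta$. No estimate is within $\delta$ of both values. For small $a$, the cube holds $K\ge c(\ell/\sqrt\delta)^m$ disjoint bumps, and (8) completes the proof. ∎
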